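# Through the Edge of Stability: A Critical Exponent for Normalized Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing the gradient makes the effective learning rate rise during training, and on power-law problems the resulting flow can converge in finite time. This acceleration is expected to end when the effective learning rate reaches $2/\lambda_{\max}$. We prove that at full batch and small update length $\eta$, its fate is decided by the loss exponent $r$ of plain gradient descent, with a sharp transition at $r=3$. For $r<3$, the largest effective learning rate ever reached tends to $\Gamma(r)/\lambda_{\max}$, where $\Gamma(r)>4$ is explicit, and the best loss is of order $\eta^2$. For $r>3$, the instability arrives too late to interrupt the flow. The effective learning rate climbs to order $\eta^{-2/(r-1)}$ and the loss falls to order $\eta^{2r/(r-1)}$, far below the level to which it later rebounds. As a consequence, freezing the update length of gradient descent raises its exponent from $r$ to $r(r+1)/(r-1)$. These results hold at polynomial width. For minibatch training we compute the overshoot as a function of the batch size and locate the sharp, exponentially large batch size at which the full-batch behavior appears.

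## 1. Introduction

Many optimizers fix the size of an update and use the gradient only to choose its direction. Their effective learning rate is then an outcome of training, which grows as the gradient shrinks.

Lavie, Lauditi and Pehlevan [1] studied this feedback for normalized SGD in a power-law random-feature model. If gradient descent (GD) has loss $t^{-r}$, they find that the normalized flow converges as a faster power for $r<1$, exponentially for $r=1$, and in finite time for $r>1$. They call the last regime formal, because the effective learning rate must first cross the edge of stability $2/\lambda_{\max}$. In their finite-batch simulations, the iterates leave the flow at that crossing.

The crossing, however, only marks the moment when the top mode starts to grow. By then the mode has been damped by an exponentially large factor, and it stays invisible until that damping is undone. A flow that converges in finite time leaves few steps in which to undo it, although those steps are very long. This leads to the following question:

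> *Can normalized gradient descent finish its finite-time convergence before the instability catches up with it?*

We obtain the following results.

- **A critical exponent.** At full batch the answer is yes for $r>3$, and yes up to logarithmic factors at $r=3$. For $r<3$ it is no.
- **Scaling laws over the whole trajectory.** For $r\neq3$ we give matching upper and lower bounds on the largest effective learning rate and on the best loss, valid for all times. The exponent of $\eta$ in the best loss jumps from $2$ to $3$ at the transition.
- **A speedup over tuned GD.** For $r\ge3$, switching from GD to updates of fixed length improves the convergence exponent without momentum or a designed schedule.
- **A batch-size phase diagram.** We compute the overshoot as a function of $\log B$. It interpolates between the picture of [1] and the full-batch one.

The effect is delicate: it needs very accurate gradients, and Section 5 says how accurate. All statements are proved in the appendices, and we report no experiments.

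### 1.1 Related Work

**Normalized Gradient Descent.** Finite-time convergence of normalized flows is classical [2]. On a fixed finite-dimensional quadratic, Arora, Li and Panigrahi [3] proved that the iterates generically approach a two-cycle with loss of order $\eta^2$. Lemma 9 adapts their invariant sets and their monotonicity argument. For smooth convex losses, the recent last-iterate bound of Takezawa and Gorbunov [4] is also of order $\eta^2$, up to logarithms. We determine when the trajectory goes below this level.

**Delayed Loss of Stability.** A slowly swept bifurcation takes effect late [5, 6]. Itin [7] applied this theory to the edge of stability [8]. That work gives a linear entry–exit relation for a prescribed sweep and a heuristic version with noise, and tests both in networks. Our equations for the overshoot are relations of this type. Here the sweep is generated by the gradient itself and diverges in finite time, and every mode crosses its own threshold. We prove the relations for this closed loop and find a phase in which they have no exit point.

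**Acceleration by Long Steps.** Chebyshev step sizes accelerate GD on quadratics [9], with a sensitivity to noise that depends strongly on their order [10]. Under power-law spectral conditions, constant steps and exact line search give the exponent $r$, while the optimal exponent for predetermined schedules is $2r$ [11]. In our setting the long steps are produced by normalization alone.

## 2. Model

We use the dimension-free model of [1]. Inputs $\psi$ are Gaussian with covariance $\Lambda=\operatorname{diag}(k^{-b})$, and the teacher is $\beta_k=k^{-a}$, where $b>1$ and $2a+b>1$. The features are $A\psi/\sqrt N$, where $A$ has $N$ rows of independent standard Gaussian entries.

Put $J=\Lambda^{1/2}A^\top/\sqrt N$, or $J=\Lambda^{1/2}$ if $N=\infty$. The residual, population loss and gradient are
$$e_t=Jw_t-\Lambda^{1/2}\beta,\qquad L_t=\tfrac12\|e_t\|^2,\qquad g_t=J^\top e_t .$$
Starting from $w_0=0$, normalized SGD is
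$$w_{t+1}=w_t-\gamma_t(g_t+\xi_t),\qquad \gamma_t=\frac{\eta}{\|g_t+\xi_t\|},\tag{1}$$
where $\xi_t$ is the sampling error of a fresh batch of size $B$. *Full batch* means $\xi_t=0$. Rescaling the loss does not change the iterates, so we normalize $K=JJ^\top$ to have $\lambda_{\max}=1$. The edge of stability is then $\gamma_t=2$.

Let $\mu$ be the spectral measure of $K$ at $e_0$, and let
$$\tau_t=\sum_{s<t}\gamma_s,\qquad P_t(\lambda)=\prod_{s<t}(1-\lambda\gamma_s).$$
At full batch, $2L_t=\int P_t^2\,d\mu$ and $\|g_t\|^2=\int\lambda P_t^2\,d\mu$. The corresponding quantities for gradient flow are
$$2\mathcal L(\tau)=\int e^{-2\lambda\tau}d\mu,\qquad G(\tau)^2=\int\lambda e^{-2\lambda\tau}d\mu .$$

Our proofs use only the following properties. Fix $r,D>0$ and set
$$\sigma=\frac{r+1}2,\qquad S=(D/\eta)^{1/\sigma},\qquad \tau_{\max}=\eta^{-2-2/r}.$$

- **(H1)** $G(\tau)\asymp(1+\tau)^{-\sigma}$ and $\mathcal L(\tau)\asymp(1+\tau)^{-r}$ on $[0,\tau_{\max}]$.
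- **(H2)** $G(\tau)=D\tau^{-\sigma}(1+O(\varepsilon))$ on $[S^{1/3},\tau_{\max}]$. Here $\eta\le\varepsilon\to0$, and $\varepsilon=\eta$ if $r=3$.
- **(H3)** The eigenvalue $1$ is simple, $\mu(\{1\})\ge c$, the rest of the spectrum lies in $[0,1-c]$, and $\operatorname{Tr}K\le C$.

All limits are taken as $\eta\to0$. The problem may depend on $\eta$, but the positive constants $c,C$ and those implicit in $\asymp$ and $O(\cdot)$ may not.

**Proposition 1.** *Let $r=(2a+b-1)/b$. The model satisfies (H1)–(H3) when $N=\infty$. There is $p=p(r)$ such that it also satisfies them, with probability tending to one, when $N\ge\eta^{-p}$.*

## 3. Continuous-Time Dynamics

The normalized flow follows the path of gradient flow at unit speed [1]. It reaches the point $\tau$ after time $\int_0^\tau G$, and the total time $T=\int_0^\infty G$ is finite in the infinite-width model when $r>1$. Along this path the effective learning rate is
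$$\frac{\eta}{G(\tau)}\approx\bar\gamma(\tau):=(\tau/S)^\sigma .$$
Thus the edge is crossed at $\tau\asymp S$, where the loss is of order $\eta^{2r/(r+1)}$.

Put $\varphi(y)=y^{-1}\log|1-y|$. If the steps followed $\bar\gamma$, we would have $\log|P_t(\lambda)|\approx\lambda\int_0^{\tau_t}\varphi(\lambda\bar\gamma(\tau))\,d\tau$. This integral equals $S\lambda^{1-1/\sigma}F(\lambda\bar\gamma(\tau_t))$, where
$$F(Y)=\frac{2}{r+1}\int_0^Y\log|1-y|\;y^{-2r/(r+1)}\,dy .\tag{2}$$
A mode therefore remains suppressed as long as $F$ is negative.

**Lemma 2.** *$F$ decreases on $[0,2]$, increases on $[2,\infty)$, and satisfies $F(4)<0$. For $r\le1$ we have $F(\infty)=\infty$, and for $r>1$,*
$$F(\infty)=\frac{2\pi}{r-1}\cot\Big(\pi\,\frac{r-1}{r+1}\Big).\tag{3}$$
*Hence $F$ has a positive zero $\Gamma(r)$ if and only if $r<3$, and then $\Gamma(r)>4$. At $r=3$,*
$$F(Y)=-\frac{\log|1-Y|}{\sqrt Y}-\log\Big|\frac{1+\sqrt Y}{1-\sqrt Y}\Big| .\tag{4}$$

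Numerically, $\Gamma(0^+)\approx4.59$, $\Gamma(1)\approx12.6$ and $\Gamma(2)\approx60$. By continuity, $\Gamma(r)\to\infty$ as $r\uparrow3$.

The value $3$ has a simple interpretation. With $j$ steps left before time $T$, the step size is proportional to $j^{-(r+1)/(r-1)}$. The polynomial $P_t$ therefore resembles an entire function of order $(r-1)/(r+1)$ with regularly spaced positive zeros. Such a function decays exponentially along the positive axis when its order lies between $1/2$ and $1$ [12]. At order $1/2$ the zeros grow like $j^2$, as Chebyshev nodes do near the end of their interval.

## 4. Discrete-Time Dynamics: Passage Through the Edge of Stability

In this section the batch is full. A step with $\gamma_t=1$ would delete the top mode altogether, and one of our statements must exclude this coincidence. Call $\eta$ *resonant* if $|\gamma_t-1|<\eta^4$ for some $t$ such that $\gamma_s\le1$ for all $s<t$. For any given problem, resonant values fill a fraction $O(\eta_0^2)$ of $[\eta_0,2\eta_0]$ (Appendix A).

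Since the late-time loss oscillates, we measure it over two consecutive steps. Define
$$\gamma_{\max}=\sup_{t\ge0}\gamma_t,\qquad L_{\min}=\inf_{t\ge0}\sqrt{L_tL_{t+1}} .$$

**Theorem 3 (Critical exponent).** *Assume (H1)–(H3).*

*(a) If $r<3$ and $\eta$ is not resonant, then*
$$\gamma_{\max}\to\Gamma(r),\qquad L_{\min}\asymp\eta^2 .$$

*(b) If $r=3$, then*
$$\gamma_{\max}\ge \frac{c}{\eta\log^2(1/\eta)},\qquad L_{\min}\le C\eta^3\log^3(1/\eta).$$

*(c) If $r>3$, then*
$$\gamma_{\max}\asymp\eta^{-2/(r-1)},\qquad L_{\min}\asymp\eta^{2r/(r-1)} .$$

*In (b) and (c), these orders are reached at the end of an initial run during which the loss decreases at every step. In the infinite-width model this run lasts $T/\eta+O(\log(1/\eta))$ steps. For every $r$ and every small non-resonant $\eta$, $\limsup_{t\to\infty}L_t\ge\eta^2/8$.*

For $r\ge3$, which means $a\ge b+\tfrac12$, the finite-time convergence of the flow thus describes the actual iterates. The loss decreases monotonically under step sizes that exceed the stability limit by a power of $1/\eta$. It drops below its eventual peaks by another power of $1/\eta$, and only then rebounds. For $r<3$ the flow is still followed past the edge, but the overshoot is a constant factor.

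### 4.1 Speedup from Freezing the Update Length

Normalized GD spends most of its steps at very small effective learning rates. Replacing that phase by ordinary GD turns Theorem 3 into a faster rate.

**Corollary 4.** *Consider the infinite-width model with $r\ge3$. Run $m$ steps of GD with step size $1/\lambda_{\max}$, and then continue with (1) at $\eta=\|g_m\|/\lambda_{\max}$. After a total of $t=(1+o(1))\frac{r+1}{r-1}\,m$ steps, the loss has decreased monotonically to*
$$L_t=O\big(t^{-r(r+1)/(r-1)}\big)\quad(r>3),\qquad L_t=O\big(t^{-6}\log^3t\big)\quad(r=3).$$

Every constant step size gives $L_t\ge ct^{-r}$, so the exponent improves strictly. At $r=3$ it equals the optimal exponent $2r$ for predetermined schedules [11], although the updates use no knowledge of $r$.

## 5. Batch Size and Width

Width and batch size act very differently on this mechanism. Finite width changes the spectrum once, and by Proposition 1 a polynomial width preserves Theorem 3. Sampling noise is injected at every step, so it can reseed the top mode just as that mode turns unstable.

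Let $\gamma_{\rm pk}$ be the first local maximum of the sequence $\gamma_t$, and define
$$h_c(r)=\min\{0,F(\infty)\}-F(2)>0 .$$

**Theorem 5 (Batch-size phase diagram).** *Assume (H1)–(H3), and let $\log B=(2h+o(1))S$ for a fixed $h>0$.*

*(a) If $h<h_c(r)$, then $\gamma_{\rm pk}$ converges in probability to the unique $\Gamma>2$ with*
$$F(\Gamma)=F(2)+h .$$

*(b) If $h>h_c(r)$, $r<3$ and $\eta$ is not resonant, then $\gamma_{\rm pk}\to\Gamma(r)$ in probability.*

*(c) If $h>h_c(r)$ and $r\ge3$, then with probability tending to one the loss decreases monotonically until the effective learning rate and the loss reach the orders in Theorem 3(b,c).*

As $h\to0$, the peak in (a) tends to $2$, in agreement with the finite-batch picture of [1]. For $r\ge3$ it diverges as $h\uparrow h_c$. The threshold batch size is $\exp\big((2h_c+o(1))S\big)$ with $S\asymp\eta^{-2/(r+1)}$. At the critical exponent, (4) gives $h_c(3)=2\log(1+\sqrt2)$.

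## 6. Outlook

Whether normalized GD survives the edge of stability depends on a balance between the damping accumulated below the edge and the amplification available above it. On power-law problems this balance changes sign at $r=3$.

Several questions remain. At $r=3$ our bounds are one-sided, and we do not know the correct power of the logarithm. Theorem 5 does not cover $h=0$ or $h=h_c$. The speedup of Corollary 4 relies on a quadratic loss and accurate gradients, and we do not expect it in ordinary minibatch training. It would be interesting to know whether nonlinear coupling between modes acts like the noise in Theorem 5, and whether sign-based or spectral normalization has a critical exponent of its own.

## Appendix A. The Power-Law Model and the Function $F$

**Proof of Proposition 1.** For $s>0$, let $f(x)=x^{-sb-1}\exp(-2x^{-b})$ on $x>0$, and let $f=0$ elsewhere. This function is smooth and all its derivatives are integrable. Poisson summation gives, for every $j$,
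$$\sum_{k\ge1}k^{-sb-1}e^{-2\tau k^{-b}}=\tau^{-s-1/b}\sum_k f(k\tau^{-1/b})=\tau^{-s}\Big(\int f+O(\tau^{-j})\Big).$$
For $N=\infty$, the left side is $2\mathcal L$ when $s=r$ and $G^2$ when $s=r+1$. This proves (H1) and (H2) with $\varepsilon=\eta$, and (H3) is immediate.

For finite $N$, before normalization, $\mathbb E\|K-\Lambda\|_{\rm HS}^2=((\operatorname{Tr}\Lambda)^2+\operatorname{Tr}\Lambda^2)/N$. Hence $\|K-\Lambda\|\le\eta^{p/3}$ with probability tending to one, and normalization changes $K$ and $e_0$ by $O(\eta^{p/3})$. Since $\|e^{-2\tau K}-e^{-2\tau\Lambda}\|\le2\tau\|K-\Lambda\|$, both $\mathcal L$ and $G^2$ change by $O((1+\tau)\eta^{p/3})$. For large $p$ this is a relative error of at most $\eta$ on $[0,\tau_{\max}]$. Property (H3) follows from perturbation of an isolated eigenvalue and the law of large numbers. ∎

**Proof of Lemma 2.** The monotonicity is clear from (2). Put $q=2r/(r+1)$. Since $\log|1-y|$ changes sign at $y=2$ and $y^{-q}$ decreases,
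$$\sigma F(4)\le2^{-q}\int_0^4\log|1-y|\,dy=2^{-q}(3\log3-4)<0 .$$
For $r\le1$ we have $q\le1$, and the integral diverges at infinity. For $r>1$, put $\rho=q-1\in(0,1)$. Integration by parts and Euler's principal-value integral give
$$\int_0^\infty\frac{\log|1-y|}{y^{1+\rho}}\,dy=-\frac1\rho\,{\rm p.v.}\!\int_0^\infty\frac{y^{-\rho}}{1-y}\,dy=\frac\pi\rho\cot\pi\rho ,$$
which is (3). Formula (4) is checked by differentiation. ∎

**Resonances are rare.** Suppose that $\gamma_s(\eta)\le1$ for all $s<t$, and let $\eta'<\eta$. We claim that $\gamma_s(\eta')\le(\eta'/\eta)\gamma_s(\eta)$ for $s\le t$. Indeed, if this holds before step $s$, then $P_s(\lambda;\eta')\ge P_s(\lambda;\eta)\ge0$ on $[0,1]$. The gradient at step $s$ is therefore at least as large for $\eta'$, which gives the claim at $s$.

Consequently, the values in $[\eta_0,2\eta_0]$ that resonate at a given $t$ form a set of diameter $O(\eta_0^5)$. Each step with $\gamma_s\le1$ lowers the loss by at least $\gamma_s\|g_s\|^2/2\ge\eta^2/2$. Only $O(\eta_0^{-2})$ values of $t$ are therefore possible.

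## Appendix B. Tracking the Flow

Define
$$n(\tau)=S^\sigma(1+\tau)^{1-\sigma},\qquad\text{so that}\qquad \eta/G(\tau)\asymp(1+\tau)/n(\tau).$$
We follow the iterates up to an endpoint $\tau_*$ of one of three types, where $M$ is a large constant.

- **Type I** (any $r$): $\bar\gamma(\tau_*)=Y_*$, for a fixed $Y_*>2$ with $F(Y_*)<0$.
- **Type II** ($r=3$): $n(\tau_*)=M\log(1/\eta)$.
- **Type III** ($r>3$): $n(\tau_*)=M$.

In each case $\tau_*=o(\tau_{\max})$, and $n\ge M$ on $[0,\tau_*]$ for small $\eta$. We also use the following consequence of (H1):
$$\mu[0,\lambda]\le2e^2\mathcal L(1/\lambda)\le C\lambda^r\qquad(\lambda\ge1/\tau_{\max}).\tag{B.1}$$

### B.1 Slow modes

**Lemma 6.** *Suppose that $\gamma_s\le\gamma^+$ for $s<t$ and that $\tau=\tau_t\le\tau_{\max}$. Let $I=[0,1/(2\gamma^+)]$. Then $\int_IP_t^2d\mu$ and $\int_I\lambda P_t^2d\mu$ equal $2\mathcal L(\tau)$ and $G(\tau)^2$, respectively, up to relative error $O(\gamma^+/(1+\tau))$. Moreover, $\int_I\lambda^3P_t^2d\mu\le CG(\tau)^2/(1+\tau)^2$.*

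*Proof.* For $0\le y\le\frac12$ we have $-y-y^2\le\log(1-y)\le-y$. Hence, on $I$,
$$e^{-2\lambda\tau}(1-2\lambda^2\gamma^+\tau)\le P_t^2\le e^{-2\lambda\tau}.$$
Outside $I$ we have $1\le2\lambda\gamma^+$. Thus, on $[0,1]$,
$$0\le e^{-2\lambda\tau}-P_t^2\mathbf 1_I\le2\lambda\gamma^+(1+\lambda\tau)e^{-2\lambda\tau}\le\frac{C\gamma^+}{1+\tau}e^{-\lambda\tau}.$$
Integrate, and use (H1) to compare the flow at $\tau/2$ and $\tau$. The last claim follows in the same way from $\lambda^2e^{-2\lambda\tau}\le C(1+\tau)^{-2}e^{-\lambda\tau}$. ∎

### B.2 Fast modes

Let $\gamma(\tau)=\gamma_s$ on $[\tau_s,\tau_{s+1})$. Then we have the exact identity
$$\log|P_t(\lambda)|=\lambda\int_0^{\tau_t}\varphi(\lambda\gamma(\tau))\,d\tau .$$

**Lemma 7.** *Let $\tau'\le\tau_*$, and let $\gamma(\cdot)$ be a positive function on $[0,\tau']$. Suppose that $\gamma(\tau)\le C_1S^{-\sigma/2}$ for $\tau\le\sqrt S$. For $\tau\ge\sqrt S$, suppose that $\gamma=\bar\gamma\,(1+\Delta)$ with $|\Delta|\le C_1(\varepsilon+1/n)\le\frac14$. For $0<\lambda\le1$, put $Y=\lambda\bar\gamma(\tau')$ and $z=S\lambda^{1-1/\sigma}$. Then*
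$$\lambda\int_0^{\tau'}\varphi(\lambda\gamma)\,d\tau\le zF(Y)+C\big[z\sqrt\varepsilon+\log^2(2+Y)+\log(2+z)\big],$$
*where $C$ does not depend on $M$.*

*Proof.* Substitute $y=\lambda\bar\gamma(\tau)$. Then $\lambda\,d\tau=(z/\sigma)y^{1/\sigma-1}dy$, and $n\asymp zy^{1/\sigma-1}$ for $\tau\ge1$. Replacing $\gamma$ by $\bar\gamma$ gives exactly $zF(Y)$. We bound the difference on three ranges.

*The range $\tau\le\sqrt S$.* Both integrands equal $-1+O(\lambda S^{-\sigma/2})$. Since $z\ge\lambda^2S$, the difference is at most $CzS^{-(1+\sigma)/2}\le Cz\sqrt\varepsilon$.

*The range $\tau>\sqrt S$, $y\notin[\frac12,2]$.* The mean value theorem gives
$$|\varphi(y(1+\Delta))-\varphi(y)|\le C|\Delta|\,\frac{\log(2+y)}{1+y}.$$
The part of $|\Delta|$ proportional to $\varepsilon$ contributes $O(z\varepsilon)$, because either $\sigma>1$ or $Y$ is bounded. Since $\lambda\,d\tau/n\asymp dy$, the part proportional to $1/n$ contributes $O(\log^2(2+Y))$.

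*The range $\tau>\sqrt S$, $y\in[\frac12,2]$.* Here $|\Delta|\le\Delta_1:=\min\{\frac14,C(\varepsilon+1/z)\}$. From $|1-y(1+\Delta)|\le|1-y|+2\Delta_1$ we get
$$\varphi(y(1+\Delta))-\varphi(y)\le C\Delta_1\big|\log|1-y|\big|+C\log\Big(1+\frac{2\Delta_1}{|1-y|}\Big).$$
The contribution is at most $Cz\Delta_1\log(1/\Delta_1)\le C[z\sqrt\varepsilon+\log(2+z)]$. ∎

### B.3 Closing the feedback loop

**Proposition 8.** *There is $C_0$ such that, for $M$ large and $\eta$ small, every full-batch step with $\tau_t\le\tau_*$ satisfies*
$$\Big|\frac{\|g_t\|}{G(\tau_t)}-1\Big|+\Big|\frac{L_t}{\mathcal L(\tau_t)}-1\Big|\le\frac{C_0}{n(\tau_t)},\tag{B.2}$$
$$\frac{\|g_{t+1}\|}{\|g_t\|}\le1-\frac c{n(\tau_t)},\qquad \frac{L_{t+1}}{L_t}\le1-\frac c{n(\tau_t)},\tag{B.3}$$
$$\int_0^{\tau_t}G=\eta t+O(\eta\log(1/\eta)).\tag{B.4}$$

*Proof.* We prove (B.2) by induction, choosing $C_0$ first and then $M\gg C_0$. Assume it for all $s<t$, and write $\tau=\tau_t$ and $n=n(\tau)$. Then
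$$\gamma_s\le\gamma^+:=2\eta/G(\tau)\asymp(1+\tau)/n .$$
By Lemma 6, the modes $\lambda\le1/(2\gamma^+)$ reproduce $\mathcal L$ and $G^2$ with relative error $C/n$. This constant depends only on (H1).

Suppose that there are modes above $1/(2\gamma^+)$. Then $\tau\ge cS$, and by (H2) these modes have $Y=\lambda\bar\gamma(\tau)\ge\frac15$. Each earlier step changes $1+\tau_s$ by a factor $1+O(1/n(\tau_s))$. Together with (B.2) and (H2), this verifies the hypotheses of Lemma 7, with $C_1$ depending on $C_0$ but not on $M$. We also have $z\asymp nY^{1-1/\sigma}$. We claim that
$$|P_t(\lambda)|\le(2+Y)^{-cn}.\tag{B.5}$$

- *Type I.* Here $F\le-c$ on $[\frac15,Y_*]$ and $z\asymp n\asymp S$. The error terms in Lemma 7 are $o(S)$.
- *Type II.* By (4), $zF(Y)\le-cn\log(2+Y)$. Moreover $z\sqrt\varepsilon\le S\sqrt\eta=O(1)$, and $\log(2+Y)\le C\log(1/\eta)\le Cn/M$. Finally $\log(2+z)\le C\log n+C\log(2+Y)$. For large $M$, the errors are at most half of the main term.
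- *Type III.* By (3), $F\le-c$ on $[\frac15,\infty)$. Also $z\ge cn\sqrt Y\ge c'M$. The errors are at most $C(z\sqrt\varepsilon+\log^2(2+z))$, which is again at most half of the main term for large $M$. Now use $\sqrt Y\ge c\log(2+Y)$.

This proves (B.5). Sum over dyadic ranges of $Y$, using (B.1) and $\bar\gamma(\tau)\asymp\tau/n$. For $j=0,1,3$ and large $M$, this gives
$$\int_{\lambda>1/(2\gamma^+)}\lambda^jP_t^2\,d\mu\le C(n/\tau)^{r+j}2^{-cn}\le n^{-1}\tau^{-r-j}.$$
So (B.2) holds at step $t$, with $C_0$ determined by (H1) alone. This closes the induction.

Write $I_j=\int\lambda^jP_t^2d\mu$. We have just shown that $I_0\asymp(1+\tau)I_1$ and $I_3\le CI_1/(1+\tau)^2$. Cauchy–Schwarz gives $I_1^2/I_0\le I_2\le\sqrt{I_1I_3}$, so $I_2\asymp I_1/(1+\tau)$. Since $\gamma_t\asymp(1+\tau)/n$, (B.3) follows from
$$\|g_{t+1}\|^2=I_1-2\gamma_tI_2+\gamma_t^2I_3,\qquad 2L_{t+1}=I_0-2\gamma_tI_1+\gamma_t^2I_2 .$$

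Finally, (H1) implies $|G'|\le CG/(1+\tau)$, as in Lemma 6. Hence $\int_{\tau_s}^{\tau_{s+1}}G=\eta(1+O(1/n(\tau_s)))$. The errors sum to $O(\eta\log(1+\tau_t))$, because $1/n(\tau_s)\asymp\gamma_s/(1+\tau_s)$. This is (B.4). ∎

From now on, $t_*$ denotes the last step with $\tau_t\le\tau_*$.

## Appendix C. The Overshoot for $r<3$

Let $\Gamma=\Gamma(r)$, and let $\eta$ be non-resonant. Take a Type I endpoint with $Y_*=\Gamma-\delta>4$, where $\delta$ is small. Then $\gamma_{t_*}\to Y_*$. Let $v$ be the unit top eigenvector of $K$, and put $x_t=\langle v,e_t\rangle$. This is also the top coordinate of $g_t$.

### C.1 Return of the top mode

We first show that
$$\log|x_{t_*}|\ge-\omega S,\qquad\text{where }\omega=\omega(\delta)\to0\text{ as }\delta\to0 .\tag{C.1}$$
We have $\log|x_{t_*}|=\log|x_0|+\sum_{s<t_*}\log|1-\gamma_s|$. Fix a small $\kappa>0$.

By (B.2) and (H2), $\gamma(Su)\to u^\sigma$. By bounded convergence, the steps with $|\gamma_s-1|\ge\kappa$ contribute at least $SF(Y_*)-o(S)$.

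By (B.3), the remaining step sizes increase with spacing at least $c/S$. By non-resonance, the nearest one on each side of $1$ is at distance at least $\eta^4$ from it. These steps contribute at least
$$8\log\eta+\frac{2S}c\int_0^\kappa\log u\,du .$$
Letting $\kappa\to0$ gives $\log|x_{t_*}|\ge SF(Y_*)-o(S)$, which proves (C.1).

Next consider the window $t_*\le t\le t_*+m$, where $m=\lceil C_2\omega S\rceil$ and $C_2$ is a large constant independent of $\delta$. Let $\Pi_\lambda$ be the spectral projection of $H=J^\top J$ onto $[0,\lambda]$, and put $\lambda_1=1/(2\Gamma+2)$. Throughout the window,
$$\|\Pi_{\lambda_1}g_t\|\ge\frac{\eta}{\Gamma+C\omega},\qquad\text{and hence}\qquad\gamma_t\le\Gamma+C\omega .\tag{C.2}$$
Indeed, if all earlier steps are at most $\Gamma+1$, then $\tau_t\le\tau_*+(\Gamma+1)m$. Lemma 6 gives $\|\Pi_{\lambda_1}g_t\|\ge(1-o(1))G(\tau_t)$, and (H2) gives (C.2). For small $\delta$ we have $C\omega<1$, so the induction continues.

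### C.2 The oscillation cannot shrink

Put $q_t=g_t/\eta$ and $\theta_t=\|q_t\|=1/\gamma_t$, so that $q_{t+1}=(I-H/\theta_t)q_t$. Write $q^{(1)}_t=x_t/\eta$ for the top coordinate and $q_t^\perp$ for the remainder. Call a step *low* if $\theta_t\le\frac12$ and *high* otherwise. The following argument adapts [3].

**Lemma 9.** *Suppose that $\theta_{t_0}\le\frac14$ and $x_{t_0}\ne0$. From $t_0$ onward, $0<\theta_t<1$, no two consecutive steps are high, and $|x_t|$ is nondecreasing along the low steps.*

*Proof.* We write primes for the next step. Since $H$ has spectrum in $[0,1]$,
$$\theta'\le\max\{\theta,1-\theta\},\qquad |x'|=|x|\,|1-\theta|/\theta .$$
By induction, $x\neq0$ and $0<\theta<1$ at all later times.

Since $\|\Pi_\lambda q\|\le\theta$, we also have
$$\|\Pi_\lambda q'\|\le\|\Pi_\lambda q\|\max\{1,\lambda/\theta-1\}\le\max\{\|\Pi_\lambda q\|,\lambda\}.$$
Thus $\|\Pi_\lambda q_t\|^2\le\frac1{16}+\lambda^2$ for all $\lambda$ and all $t\ge t_0$.

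At a high step, write $\theta=\frac12+\kappa$ with $0<\kappa<\frac12$. For $\lambda\in[0,1]$,
$$(\theta-\lambda)^2\le(1-\theta)^2+\int_0^{2\kappa}2(\theta-u)\mathbf 1_{\lambda\le u}\,du .$$
Integrating against the spectral measure of $q/\theta$ gives
$$\theta'^2\le(1-\theta)^2+\theta^{-2}\Big(\frac\kappa8+\frac83\kappa^3(1-\kappa)\Big).$$
The right side is at most $\frac14$ exactly when $\frac18\le(1-\kappa)(\frac14+\kappa-\frac53\kappa^2)$. This holds because the two factors are at least $\frac12$ and $\frac14$. So the next step is low.

At a low step, $|x'|\ge|x|$. If the next step is high, then $\theta'\le1-\theta$, and so
$$\frac{|x''|}{|x|}=\frac{1-\theta}{\theta'}\cdot\frac{1-\theta'}{\theta}\ge\frac{1-\theta}{\theta'}\ge1 .\tag{C.3}$$
This proves the monotonicity. ∎

### C.3 Proof of Theorem 3(a)

Lemma 9 applies from $t_*$. We claim that $\|q_t^\perp\|\le\frac14$ throughout the window.

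By (C.2), the modes $\lambda\le2/(\Gamma+1)$ do not grow there, and their norm at $t_*$ is at most $1/Y_*+o(1)<\frac14$. For $2/(\Gamma+1)<\lambda\le1-c$, Lemma 7 gives $|P_{t_*}(\lambda)|\le e^{-c'S}$ with $c'$ independent of $\delta$. These modes grow by at most $\Gamma^m$ in the window, so they remain negligible when $\delta$ is small. This proves the claim.

Consider a low step in the window with $|q^{(1)}|\le\|q^\perp\|$. Then $\theta\le\sqrt2/4<0.36$. If the next step is low, $|x|$ has grown by a factor of at least $1.7$. If it is high, then
$$\theta'^2\le\tfrac1{16}+\tfrac12(1-\theta)^2\le\tfrac23(1-\theta)^2 ,$$
and (C.3) gives growth by a factor of at least $1.2$ over two steps.

By (C.1), this cannot continue through the whole window when $C_2$ is large. Some low step in the window therefore has
$$|q^{(1)}|>\|q^\perp\|\ge1/(\Gamma+C\omega),$$
where the last inequality is (C.2). By Lemma 9, $\theta_t\ge1/(\Gamma+C\omega)$ at all later times. Hence
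$$\Gamma-\delta-o(1)\le\gamma_{\max}\le\Gamma+C\omega .$$
Letting $\delta\to0$ proves $\gamma_{\max}\to\Gamma$.

It follows that $L_t\ge\frac12\|g_t\|^2\ge c\eta^2$ for all $t$. For the upper bound, note that $1<\gamma_t\le\Gamma+1$ after $t_*$. The modes $0<\lambda\le1/(\Gamma+1)$ therefore decay to zero. The higher modes carry loss at most $\frac12(\Gamma+1)\|g_t\|^2\le C\eta^2$, and $\mu(\{0\})=o(\eta^2)$ by (B.1). Thus $\limsup_tL_t\le C\eta^2$. ∎

## Appendix D. Passage Through the Edge for $r\ge3$

### D.1 Reaching the end of the flow

Take an endpoint of Type II or III, and now fix $M$. We have $\tau_*\asymp(\eta\,n(\tau_*))^{-2/(r-1)}$ and $\tau_{t_*}\asymp\tau_*$. Proposition 8 gives
$$\gamma_{t_*}\asymp\tau_*/n(\tau_*),\qquad L_{t_*+1}<L_{t_*}\asymp\tau_*^{-r}.$$
This proves Theorem 3(b), and one direction of each estimate in (c). At infinite width, $\int_{\tau_{t_*}}^\infty G=O(\eta\,n(\tau_*))$, so (B.4) gives $t_*=T/\eta+O(\log(1/\eta))$.

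For any $r$ and any non-resonant $\eta$, Lemma 9 applies from $t_*$. If $\limsup_t\theta_t<\frac12$, then $|x_t|$ eventually grows geometrically, contradicting $\theta_t<1$. Hence $\limsup_tL_t\ge\eta^2/8$.

### D.2 No later step does better

Let $r>3$, so that $\eta^2\asymp\tau_*^{1-r}$.

*Step 1: a bounded number of further steps cannot help.* We show that, for every fixed $k$,
$$\|g_t\|\ge c_k\,\eta/\tau_*,\qquad L_t\ge c_k\,\eta^2/\tau_*\qquad(t_*\le t\le t_*+k).\tag{D.1}$$
All steps before $t_*$ are at most $\tau_*/4$. Hence $P_{t_*}\ge e^{-4}$ on $[1/\tau_*,2/\tau_*]$.

Divide this interval into $3k+1$ equal parts. At least one part is separated by its own length from each of the next $k$ zeros $1/\gamma_s$. On that part, $|P_t|\ge c_k$.

By (H2), the measure $\tau_*^{r+1}\lambda\,d\mu$, written in the variable $\tau_*\lambda$, has Laplace transform converging to $D^2(u/2)^{-r-1}$ for every $u>0$. Pointwise convergence of Laplace transforms implies convergence of distribution functions at continuity points [14]. The limiting distribution function here is a positive multiple of $\lambda^{r+1}$. So the chosen part has $\int\lambda\,d\mu\ge c_k\tau_*^{-r-1}$, and (D.1) follows.

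*Step 2: a monotone quantity.* Let
$$E_t=\langle e_t,e_{t+1}\rangle=2L_t-\eta\|g_t\| .$$
This is analogous to the two-step energy of synchronous threshold networks [13]. With $u_t=g_t/\|g_t\|$,
$$E_{t+1}-E_t=\langle e_{t+1},e_{t+2}-e_t\rangle=-\eta\|g_{t+1}\|\big(1+\langle u_t,u_{t+1}\rangle\big)\le0 .$$

*Step 3: $E_t$ soon becomes negative.* Define
$$X_t=\int_{\lambda>1/\tau_{\max}}\lambda^{-1}P_t^2\,d\mu .$$
Split this integral at $1/\tau_*$. Since $r>1$, (B.1) gives
$$X_{t_*}\le C\tau_*^{1-r}+2\tau_*L_{t_*}\le C_3\eta^2 .$$
Fix $k>3C_3+1$. During the next $k$ steps, $\gamma_t=O(\tau_*)$ by (D.1), so the modes below $1/\tau_{\max}$ do not grow. Expanding $P_{t+1}^2$ and using (B.1),
$$X_{t+1}\le X_t-4\gamma_tL_t+\eta^2+C\gamma_t\tau_{\max}^{-r}.$$
The last term is $o(\eta^2)$. If $E_t\ge-\eta\|g_t\|/4$, then $4\gamma_tL_t\ge\frac32\eta^2$, and $X_t$ drops by at least $\eta^2/3$. This cannot happen $k$ times in a row. Hence some $t'\le t_*+k$ satisfies
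$$E_{t'}<-\eta\|g_{t'}\|/4\le-c\eta^2/\tau_* .$$

By Step 2, for all $t\ge t'$,
$$\eta\|g_t\|\ge-E_t\ge c\eta^2/\tau_*,\qquad 2\sqrt{L_tL_{t+1}}\ge-E_t\ge c\eta^2/\tau_* .$$
Earlier times are covered by (B.3) and (D.1). Thus $\gamma_{\max}\le C\tau_*$ and $L_{\min}\ge c\eta^2/\tau_*$, which completes the proof of Theorem 3. ∎

### D.3 Proof of Corollary 4

Apply Lemma 6 with $\gamma^+=1$, and use $|P_m|\le2^{-m}$ on $[\frac12,1]$. This gives $\eta=G(m)(1+O(1/m))$. Hence $\bar\gamma(m)=1+O(1/m)$ and $S\sim m$.

Run the induction of Proposition 8 from $t=m$. The bound $\gamma_s\le\gamma^+$ still holds for $s<m$, because $\gamma^+\ge2\eta/G(m)\ge1$.

Since $\varphi$ decreases on $(0,1]$, replacing $\gamma(\tau)=1$ by $\min\{1,\bar\gamma(\tau)\}$ on $[0,m)$ can only increase the integral for $\log|P_t|$. The modified function satisfies the hypotheses of Lemma 7. The rest of the induction is unchanged.

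The loss therefore decreases to order $\tau_*^{-r}$, and substituting $\eta\asymp m^{-\sigma}$ gives the stated rates. By the proof of (B.4), the number of normalized steps is
$$\eta^{-1}\int_m^{\tau_*}G+O(\log m)=(1+o(1))\frac{2m}{r-1}.\qquad∎$$

## Appendix E. Finite Batch Size

### E.1 Tracking with noise

A single-sample gradient has the form $J^\top\zeta\,\langle\zeta,e_t\rangle$, with $\zeta$ standard Gaussian. Therefore
$$\mathbb E\big[\|\xi_t\|^2\mid\text{past}\big]\le3\operatorname{Tr}K\,\|e_t\|^2/B .$$
Also $\|e_t\|\le\|e_0\|+\eta t$. By Markov's inequality and a union bound, with probability tending to one,
$$\|\xi_t\|\le B^{-1/2}e^{\sqrt S}=e^{-(h-o(1))S}\qquad\text{for all }t\le\eta^{-2}\tau_{\max}.\tag{E.1}$$
This range contains every step used below, since $\gamma_t\ge c\eta$ before $t_*$. We stop the process if (E.1) fails.

With $P_t$ built from the realized step sizes, we have $e_t=P_t(K)e_0+d_t$, where
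$$\|d_t\|\le\tau_t\max_{s<t}\|\xi_s\|\prod_{s<t}\max\{1,\gamma_s-1\}.$$
The logarithm of the product is $\int_0^{\tau_t}\max\{\varphi(\gamma(\tau)),0\}\,d\tau$. Under the induction hypothesis of Proposition 8, this is at most $S(F(Y_*)-F(2)+o(1))$, where we set $Y_*=\infty$ for Types II and III. To see this, substitute $\tau=Su$ and use dominated convergence. For Types II and III, the integrand is bounded by $C(1+u)^{-\sigma}\log(2+u)$, which is integrable. Consequently,
$$\|d_t\|\le\exp\big(S[F(Y_*)-F(2)-h+o(1)]\big).\tag{E.2}$$

If $h>F(Y_*)-F(2)$, both $d_t$ and $\xi_t$ are exponentially small in $S$. Every margin in Proposition 8 is at least a fixed power of $\eta$. The proposition therefore remains valid, including the strict increase of $\gamma_t$. This proves Theorem 5(c).

In cases (a) and (b), let $\Gamma$ be the claimed limit, and take $Y_*=\Gamma-\delta$. Then $F(Y_*)<0$ and $h>F(Y_*)-F(2)$. Hence $\gamma_{\rm pk}\ge\Gamma-\delta-o(1)$.

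For the upper bound, it suffices to prove (C.1) with probability tending to one. The bound (C.2) persists up to negligible errors, because noise in the modes below $\lambda_1$ is not amplified. Suppose that $\gamma_t$ increased throughout the window. Then $|x_t|$ would grow by a factor of at least $\Gamma/2>1$ per step, since for small $\delta$ we have $\omega<h$ and the noise is negligible relative to $|x_t|$. For large $C_2$, $|x_t|$ would exceed $1$, contradicting $|x_t|\le\|g_t\|=O(\eta)$. So $\gamma_{\rm pk}\le\Gamma+C\omega$, and we let $\delta\to0$.

### E.2 Return of the top mode for $h>h_c$

The full-batch map $e\mapsto e-\eta JJ^\top e/\|J^\top e\|$ has derivative $I-\gamma J(I-uu^\top)J^\top$, where $u$ is the unit gradient. This operator is symmetric and has norm at most one whenever $\gamma\le2$.

By induction, the noisy and full-batch runs stay within $Ct\max_s\|\xi_s\|$ of each other until the full-batch step size exceeds $3/2$. Non-resonance therefore gives $|\gamma_s-1|\ge\eta^4/2$ in the noisy run.

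The argument of Appendix C.1 now shows that $\log|x_0P_{t_*}(1)|\ge SF(Y_*)-o(S)$. Since $h>-F(2)$, this term dominates (E.2). This proves (C.1), and with it Theorem 5(b).

### E.3 Return of the top mode for $h<h_c$

We have $x_{t+1}=(1-\gamma_t)x_t-\gamma_t\chi_t$, where $\chi_t=\langle v,J\xi_t\rangle$. Given the past, $\chi_t$ is an average of $B$ independent copies of $\langle v,\zeta\rangle\langle\zeta,e_t\rangle-x_t$. Each copy is centered, with variance $\|e_t\|^2+x_t^2$ and third absolute moment $O(\|e_t\|^3)$.

While $2\le\bar\gamma(\tau_t)\le Y_*$, the standard deviation of $\chi_t$ is therefore comparable to
$$\varsigma:=(S^{-r}/B)^{1/2}=e^{-(h+o(1))S}.$$

Fix $R$. There are at least $c\delta S$ steps with $\bar\gamma(\tau_t)\in[2+\delta,2+2\delta]$. By the Berry–Esseen theorem, each has conditional probability at least $c_R>0$ that $|\chi_t|\ge R\varsigma$. For $\gamma_t\ge1$, the recursion implies $\max\{|x_t|,|x_{t+1}|\}\ge|\chi_t|$. So, with probability tending to one, there is a first time $t'$ in this range, or one step after it, at which $|x_{t'}|\ge R\varsigma$.

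From $t'$ to $t_*$ we have $\gamma_s-1\ge1+\delta/2$. Hence
$$|x_{t_*}|\ge\Big(R\varsigma-C\sum_{0\le i<t_*-t'}(1+\delta/2)^{-i}|\chi_{t'+i}|\Big)\prod_{t'\le s<t_*}(\gamma_s-1).$$
Since $t'$ is a stopping time, the sum has conditional expectation at most $C_\delta\varsigma$. The bracket is thus at least $R\varsigma/2$ with probability at least $1-C_\delta/R-o(1)$. On that event,
$$\log|x_{t_*}|\ge S\big[F(\Gamma-\delta)-F(2+2\delta)-h-o(1)\big].$$
The expression in square brackets tends to zero as $\delta\to0$, because $F(\Gamma)=F(2)+h$. Since $R$ is arbitrary, (C.1) holds with probability tending to one. This proves Theorem 5(a). ∎
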